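\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\qc}{q_{\mathrm{c}}}
\newcommand{\qs}{q_{\mathrm{s}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}

\title{One Spare Neuron Makes Client and Server Precisions Add in Quantized Split Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantized split learning lets a client and an edge server store their weights at different precisions, $\qc$ and $\qs$ bits. We ask at what rate bits can be moved across the cut without changing the function that the network computes. We answer this question for a nonsingular $n\times n$ linear layer implemented as a client layer followed by a server layer. With $n$ neurons at the cut, the largest precision at which all such layers can be reproduced exactly is $\max(\qc,\qs)+O(\log n)$ bits. With $n+1$ neurons, it jumps to $(1-o(1))(\qc+\qs)$ bits for every fixed $n$. With $n+s$ neurons and $s\ge4$, it falls short of $\qc+\qs$ by only $O((n/s)\log n+\log^2 n)$ bits, whatever the precisions. The standard digit-splitting construction uses $2n$ neurons. As consequences, four spare neurons give order-optimal distortion for all real-valued layers, which is impossible without spare neurons, and precision can be traded for depth with asymptotically no storage overhead. The proof divides the invariant factors and singular values of the layer between the two sides through a random lattice. The results are existence theorems for the high-resolution regime.
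\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{dge} devices rarely have the memory or the energy to hold a large neural network at full precision. Split learning \cite{vepakomma} and its federated version \cite{splitfed} leave only the first layers on the device, and quantization \cite{gupta} shortens the words in which those layers are stored. Roth and Lampe \cite{gqfsl} combine the two in their green quantized federated split learning (GQ-FSL) framework. Its distinctive feature is that the two sides of the cut have separate precisions, $\qc$ for the client and $\qs$ for the server. This allows a designer to offset a coarser server with a finer client.

How far can such compensation go? The analysis in \cite{gqfsl} rounds all weights independently. The resulting mean squared error is at most $d_{\mathrm c}4^{-\qc}+d_{\mathrm s}4^{-\qs}$, where $d_{\mathrm c}$ and $d_{\mathrm s}$ count the weights on each side. For submodels of similar size, the pair is then worth about $\min(\qc,\qs)$ bits, and extra bits on the finer side are wasted. However, the two submodels matter only through their composition, and many pairs of submodels have the same composition. The set of functions that a split network can represent may therefore be much finer than either grid.

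We determine how fine this set is for a linear layer that straddles the cut. The answer depends sharply on the cut width, which is also the quantity that sets the wireless payload per sample. If the cut is exactly as wide as the layer, the pair is worth $\max(\qc,\qs)$ bits. If it has one more neuron, the pair is worth $\qc+\qs$ bits to first order.

\subsection{Related Works}
The freedom to change basis between consecutive layers is widely used to prepare weights for rounding, for example by rescaling channels \cite{nagel}. Gribonval \emph{et al.} \cite{gribonval} optimize the scaling exactly for rank-one matrices in floating point. Products of low-precision factors serve for matrix compression in \cite{saha,boza,carson}, and \cite{precision} allocates bits across one cut of a factorization under an additive error model. When the factors are rounded separately, or one after the other, the error guarantee is governed by a single quantization step. The error obtained here is governed by the product of the two steps.

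Additivity is easy to obtain if the width may double, because a long word can be split into two digits. This is the principle of error-free matrix splitting \cite{ozaki} and of gadget matrices \cite{gadget}. The closest result that we know of is the depth--precision tradeoff of Ou \emph{et al.} \cite{ou}, which converts any high-precision ReLU network into an equivalent deeper network of lower precision, at the cost of a constant factor in width. Conditions under which depth can replace precision are also studied in \cite{soltanalian}. In split learning, a constant factor in width multiplies both the stored bits and the number of transmitted activations. To our knowledge, additivity at comparable $\qc$ and $\qs$ was not known at any width $n+o(n)$. Lemma~\ref{lem:basic} shows that no construction with one fixed factor can achieve it.

In number theory, the symmetric analogue is the representation of one quadratic form by another in bounded codimension \cite{ev}, which requires arithmetic hypotheses and different methods. Our proofs borrow three tools: Minkowski--Hlawka averaging over congruence lattices \cite{loeliger}, Seysen's simultaneous reduction of a basis and its dual \cite{seysen}, and Erd\H{o}s's multiplication table argument \cite{erdos}.

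\subsection{Contributions and Organization}
Our results are the following.
\begin{itemize}
\item We define the resolution of a split layer and show that, without spare neurons, it exceeds the finer of the two precisions by at most $\frac12\log_2(2n)$ bits.
\item We prove that one spare neuron makes the precisions add to first order, and that four make them add up to a loss independent of the precisions. This holds for every nonsingular layer, with no assumption on its conditioning or arithmetic structure.
\item For a large class of typical layers, we show that a single spare neuron already gives a polylogarithmic loss.
\item We deduce the optimal order of distortion for real-valued layers, and a depth--precision tradeoff whose storage cost is asymptotically the information-theoretic minimum.
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the main theorems, Section~\ref{sec:cons} derives their consequences and discusses their scope, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

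\section{Quantized Split Layer Model}\label{sec:model}
Throughout, $n\ge2$, $\qc,\qs\ge2$, and $q=\qc+\qs$. Logarithms are binary, and $\norm{\cdot}$ is the Euclidean or spectral norm. Implied constants are absolute unless a subscript indicates otherwise.

\subsection{Fixed-Point Layers}
We use the fixed-point format of \cite{gupta,gqfsl}. A $b$-bit weight equals $2^{1-b}$ times an integer code in
\begin{equation*}
\cZ_b=\{-2^{b-1},\dots,2^{b-1}-1\}.
\end{equation*}
A $b$-bit layer is a matrix $W=2^{1-b}M$ with $M\in\cZ_b^{n\times n}$. A split implementation with cut width $r$ (written $x_{\mathrm{cut}}$ in \cite{gqfsl}) consists of a client layer $W_{\mathrm c}=2^{1-\qc}B$ and a server layer $W_{\mathrm s}=2^{1-\qs}A$. The server shifts the binary point of its output by a fixed amount, so that the implemented map is $2^{q-b-1}W_{\mathrm s}W_{\mathrm c}$. This map equals $W$ exactly when
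\begin{equation}
M=AB,\qquad A\in\cZ_{\qs}^{n\times r},\quad B\in\cZ_{\qc}^{r\times n}. \label{eq:split}
\end{equation}
If \eqref{eq:split} has a solution, we say that $M$ \emph{splits at width} $r$. We call $s=r-n$ the number of \emph{spare neurons}. Padding with zeros shows that a matrix that splits at one width splits at all larger widths.

\subsection{Activations at the Cut}
Our subject is the precision of the weights. For a $p$-bit input $x$, the entries of $Bx$ fit in $p+\qc+\lceil\log n\rceil$ bits, independently of $\qs$. If the client sends them in full, the output is exact. If it rounds them stochastically without saturation, the output is exact in expectation, and it has a variance that our results do not reduce. For bounded inputs, a ReLU at the cut can be kept in its linear range by a bias that the server removes. As in \cite{gqfsl}, bias additions are done in full precision.

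\subsection{Problem Formulation}
For $r\ge n$, the \emph{resolution} $b^*(r)$ is the largest $b$ such that every nonsingular $M\in\cZ_b^{n\times n}$ splits at width $r$. The following elementary bounds are our baseline.

\begin{lemma}\label{lem:basic}
For every $r\ge n$,
\begin{equation}
\max(\qc,\qs)\le b^*(r)\le q+\log r, \label{eq:basic}
\end{equation}
and $b^*(2n)\ge q-2$. If all nonsingular $b$-bit layers split at width $r$ with the same $A$, or with the same $B$, then $b\le (r/n)\max(\qc,\qs)+1$.
\end{lemma}
\begin{IEEEproof}
Taking one factor to be the identity gives the lower bound in \eqref{eq:basic}. The upper bound holds because the entries of $AB$ are at most $r2^{q-2}$ in magnitude. For $r=2n$, let $h=\qc-2$ and write $M=2^hM_1+M_0$, where $M_0$ has entries in $[0,2^h)$. Then $A=[M_1,\ I]$ and $B=[2^hI;\ M_0]$ solve \eqref{eq:split} for $b=q-2$.

For the last claim, fix the off-diagonal entries of $M$ and choose the diagonal entries in order. At most one value makes the next leading minor vanish. Hence there are at least $2^{n^2b-n}$ nonsingular layers, whereas the free factor takes at most $2^{nr\max(\qc,\qs)}$ values.
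\end{IEEEproof}

When $\qc=\qs$, a scheme with a fixed factor thus needs width about $2n$ to reach $q$ bits. At smaller widths, both factors must depend on the layer.

\section{Resolution of a Split Layer}\label{sec:main}

\subsection{No Spare Neuron}
At width $n$ there are $2^{n^2q}$ pairs $(A,B)$, so counting does not rule out a resolution close to $q$. The obstruction is arithmetic.

\begin{theorem}\label{thm:max}
The resolution without spare neurons satisfies
\begin{equation}
b^*(n)\le\max(\qc,\qs)+\tfrac12\log(2n). \label{eq:max}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $b=b^*(n)$ and $H=2^{b-1}\ge2$. By Bertrand's postulate there is a prime $p\in(H^n/2,H^n)$. Write $p=\sum_{j=1}^n c_jH^{j-1}$ with $0\le c_j<H$. Let $M$ have last row $(c_1,\dots,c_n)$, let $M_{ii}=-H$ and $M_{i,i+1}=1$ for $i<n$, and set all other entries to zero. Adding $H^{j-1}$ times column $j$ to the first column, for every $j\ge2$, shows that $|\det M|=p$.

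If $M=AB$ with square factors, then $p$ divides one of the nonzero integers $\det A$ and $\det B$. Hadamard's inequality gives $H^n/2<(\sqrt n\,2^{\max(\qc,\qs)-1})^n$, which implies \eqref{eq:max}.
\end{IEEEproof}

A free output gain would not help. The matrix in the proof has an entry equal to $1$, so $AB=cM$ with $c\neq0$ forces $c$ to be an integer, and $p$ still divides $\det A\det B$.

\subsection{A Few Spare Neurons}
Our main result is that the obstruction disappears as soon as $r>n$.

\begin{theorem}\label{thm:sum}
There is an absolute constant $C\ge2$ such that
\begin{equation}
b^*(n+1)\ge q\Big(1-\frac{Cn^2}{\log q}\Big), \label{eq:one}
\end{equation}
and, for every $s\ge4$,
\begin{equation}
b^*(n+s)\ge q-C\Big(\frac{n\log n}{s}+\log^2n\Big). \label{eq:four}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:sum} contains the argument.
\end{IEEEproof}

\textit{Remark 1 (Exchange Rate):} Fix $n$. By \eqref{eq:basic} and \eqref{eq:one}, $b^*(n+1)/q\to1$ as $q\to\infty$, uniformly in the ratio $\qc/\qs$. One client bit therefore replaces one server bit. When $\qc=\qs$, the first spare neuron asymptotically doubles the resolution, and the next $n-1$ neurons together add only $o(q)$ bits. In arithmetic terms, \eqref{eq:four} says that every nonsingular integer matrix with entries bounded by $c_nH_1H_2$ is a product of integer matrices with entries bounded by $H_1$ and $H_2$ and with inner dimension $n+4$. Here $H_1,H_2\ge2$ are arbitrary and $c_n>0$ depends only on $n$.

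\textit{Remark 2 (Role of the Spare Neuron):} A factorization of $M$ amounts to a lattice through which $M$ factors, together with a basis of that lattice. The entries are small when the basis and its dual are both short. Our construction assigns the invariant factors of $M$ to the server and the client in the ratio $\qs:\qc$, approximately, and treats the reciprocal singular values in the same way. The largest invariant factor can be a prime that is too large for either side, as in Theorem~\ref{thm:max}. The spare coordinate has a free real scale, which lets the two sides share this factor in any proportion.

\subsection{Typical Layers}
The error term in \eqref{eq:one} covers all possible invariant factors and singular values. For many layers, a single spare neuron gives a much smaller loss.

\begin{theorem}\label{thm:typ}
There is an absolute constant $C'$ with the following property. Suppose that the $(n-1)\times(n-1)$ minors of $M\in\cZ_b^{n\times n}$ have no common prime factor, and that $\sigma_{\min}(M)\ge2^{\min(\qc,\qs)}$. If
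\begin{equation*}
b\le q-C'(\log^2n+\log\log q),
\end{equation*}
then $M$ splits at width $n+1$.
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:typ}.
\end{IEEEproof}

The condition on the minors says that $\Z^n/M\Z^n$ is cyclic. The density of integer matrices with this property tends to about $0.847$ as $n$ grows \cite{wangstanley}. The second condition is mild when $b$ is near $q$, since it only asks that $\sigma_{\min}(W)\ge 2^{1+\min(\qc,\qs)-b}$.

\section{Consequences and Discussion}\label{sec:cons}

\subsection{Real-Valued Layers}
A trained layer need not lie on a grid or be nonsingular. Its worst-case distortion after splitting, with the best fixed output gain $\rho$, is
\begin{equation*}
\delta(r)=\inf_{\rho>0}\ \sup_{W\in[-1,1]^{n\times n}}\ \min_{A,B}\ \max_{i,j}|W_{ij}-\rho(AB)_{ij}|,
\end{equation*}
where $A$ and $B$ range over the sets in \eqref{eq:split}.

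\begin{corollary}\label{cor:real}
For every $r\ge n$,
\begin{equation}
2^{-q}/r\le\delta(r)\le2^{2-b^*(r)}. \label{eq:dist}
\end{equation}
Hence, for fixed $n$, we have $\delta(n+1)=2^{-(1+o(1))q}$ as $q\to\infty$, and $\delta(n+4)=\Theta_n(2^{-q})$. In contrast, $2^q\delta(n)\to\infty$ as $\min(\qc,\qs)\to\infty$.
\end{corollary}
\begin{IEEEproof}
This is shown in Appendix~\ref{app:real}.
\end{IEEEproof}

Spare neurons are thus necessary for order-optimal distortion even when exactness is not required. We do not know the exponent of $\delta(n)$.

\subsection{Trading Precision for Depth}
The bits of one layer can also be spread over a chain of layers, for example over a device, a relay and a server.

\begin{corollary}\label{cor:depth}
Let $s\ge4$ and $w\ge n+s\lceil\log\ell\rceil$, and put $K=\lceil C((w/s)\log w+\log^2w)\rceil$. Let $q_1,\dots,q_\ell\ge K$ be integers, and let
\begin{equation}
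b=q_1+\dots+q_\ell-(\ell-1)K. \label{eq:depth}
\end{equation}
Then every nonsingular $M\in\cZ_b^{n\times n}$ is a product $A_1\cdots A_\ell$, where $A_i$ has entries in $\cZ_{q_i}$ and at most $w$ rows and columns.
\end{corollary}
\begin{IEEEproof}
Fix $s$ and $w$ and use induction on $\ell$. The case $\ell=1$ is trivial. Otherwise, divide the layers into two consecutive groups of at most $\lceil\ell/2\rceil$ layers each, and let $b',b''\ge K$ be the values of \eqref{eq:depth} for these groups. Since $b=b'+b''-K$, \eqref{eq:four} gives $M=AB$ at width $n+s$, with $b'$-bit $A$ and $b''$-bit $B$. Both factors have rank $n$. Append $s$ unit rows to $A$ and $s$ unit columns to $B$ so that both become nonsingular. Factor them by the induction hypothesis, and delete the appended rows and columns from the outermost factors.
\end{IEEEproof}

For fixed $\ell$ and large $n$, take $s=\lceil n/\log n\rceil$ and the smallest $w$. Then $w=(1+o(1))n$ and $K=O(\log^2n)$. If $\min_iq_i/\log^2n\to\infty$, the chain stores $(1+o(1))n^2b$ bits. By the count in Lemma~\ref{lem:basic}, any representation needs at least $n^2b-n$ bits. For nonsingular layers in this regime, the constant-factor overhead of digit splitting and of \cite{ou} is therefore avoidable.

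\subsection{An Example and the Scope of the Results}
The effect is visible at very small sizes. The identity
\begin{equation*}
\begin{bmatrix}13&-5\\-3&14\end{bmatrix}
=\begin{bmatrix}3&2&-1\\1&-3&2\end{bmatrix}
\begin{bmatrix}3&1\\2&-3\\0&2\end{bmatrix}
\end{equation*}
splits a $5$-bit layer at width $3$ with $\qc=\qs=3$. Its determinant is the prime $167$, while a $4$-bit $2\times2$ matrix has determinant at most $128$ in magnitude. At width $2$, one side must therefore keep at least five bits.

The general bounds, however, are informative only when $q$ is large compared with $\log^2n$. For wide layers this is beyond current word lengths. The $\log^2n$ term comes solely from Seysen's theorem and would shrink with any improvement of it. The factors are found by lattice reduction, and we claim no algorithm that runs in time polynomial in $n$. Nor do we claim that gradient training finds them. Our results describe what the split format can represent, and they are consistent with the analysis of independent rounding in \cite{gqfsl}.

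\section{Conclusion}\label{sec:conc}
A linear layer split between a $\qc$-bit client and a $\qs$-bit server has resolution about $\max(\qc,\qs)$ when the cut is as wide as the layer, and about $\qc+\qs$ when it is one neuron wider. In the high-resolution regime, weight storage can thus be divided between the two sides in any proportion with almost no increase in total storage or in cut width. It remains open whether one spare neuron always gives a loss independent of $q$, and whether singular layers split exactly at the same widths. Cuts narrower than the input and efficient algorithms are further natural targets.

\appendices

\section{Proof of Theorem~\ref{thm:sum}}\label{app:sum}

\subsection{Additional Notation}
Let $M\in\Z^{n\times n}$ be nonsingular, and let $P,R\ge2$ satisfy $\norm{M}\le PR$. These are the target sizes of the server and client codes. Put $\theta=\log P/\log(PR)\in(0,1)$, so that $P^{1-\theta}=R^\theta$.

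Write the Smith normal form and the singular value decomposition of $M$ as
\begin{equation*}
M=U_1\,\mathrm{diag}(d_i)\,U_2=O_1\,\mathrm{diag}(\sigma_i)\,O_2 .
\end{equation*}
Here $U_1,U_2$ are unimodular, $O_1,O_2$ are orthogonal, the positive integers $d_i$ satisfy $d_n\mid\dots\mid d_1$, and $\sigma_1\le\dots\le\sigma_n$. Let $a_i=PR/\sigma_i$ and $D_i=d_ia_i$. Then $a_1\ge\dots\ge a_n\ge1$. Since $\prod_id_i=\prod_i\sigma_i$,
\begin{equation}
\prod_iD_i=(PR)^n,\qquad \prod_iD_i^\theta=P^n. \label{eq:prod}
\end{equation}

For $y\in\R^n$, write $\tilde y=U_1^{-1}y$ and $\hat y=O_1^\tp y$. Let $\mathcal B=\{y\in\Z^n:\norm y\le P\}$. For $y\in\mathcal B$, let $o_i=o_i(y)$ be the order of $y$ in the finite group
\begin{equation*}
G_i=\Z^n/(M\Z^n+d_i\Z^n),
\end{equation*}
and define its real counterpart
\begin{equation*}
\omega_i=\omega_i(y)=\max\Big\{1,\ \max_j\frac{\min(a_i,a_j)|\hat y_j|}{P}\Big\}.
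\end{equation*}
Then $o_i\mid d_i$ and $1\le\omega_i\le a_i$. Moreover,
\begin{align}
o_{i+1}&\mid o_i, & (d_{i+1}/o_{i+1})&\mid(d_i/o_i), \label{eq:mono1}\\
\omega_{i+1}&\le\omega_i, & a_{i+1}/\omega_{i+1}&\le a_i/\omega_i. \label{eq:mono2}
\end{align}
The first relation in \eqref{eq:mono1} holds because $G_{i+1}$ is a quotient of $G_i$. For the second, multiply $o_{i+1}y\in M\Z^n+d_{i+1}\Z^n$ by $d_i/d_{i+1}$ to get $o_i\mid o_{i+1}d_i/d_{i+1}$. The relations \eqref{eq:mono2} hold because $\min(a,a_j)$ is nondecreasing in $a$, while $\min(a,a_j)/a$ and $1/a$ are nonincreasing. Consequently, both
\begin{equation*}
\Omega_i=o_i\omega_i\quad\text{and}\quad\bar\Omega_i=D_i/\Omega_i
\end{equation*}
are nonincreasing in $i$ and at least $1$. We set $\Omega_{n+1}=\bar\Omega_{n+1}=1$.

\subsection{Counting Short Vectors of Small Order}
\begin{lemma}\label{lem:count}
Let $e_1,\dots,e_n$ be positive integers and let $w_1,\dots,w_n\ge1$. The number of $y\in\mathcal B$ with $o_i(y)\mid e_i$ and $\omega_i(y)\le w_i$ for all $i$ is at most $(3n)^n\prod_i(e_iw_i)^\theta$.
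\end{lemma}
\begin{IEEEproof}
Every such $y$ belongs to $\mathcal Y=\mathcal L\cap\mathcal C$, where
\begin{align*}
\mathcal L&=\{y\in\Z^n: d_i\mid e_i\tilde y_i\ \text{for all } i\},\\
\mathcal C&=\{y\in\R^n:\norm y\le P,\ |\hat y_i|\le w_i\sigma_i/R\ \text{for all } i\}.
\end{align*}
To see this, use the $i$-th Smith coordinate of $G_i$ and the term $j=i$ in $\omega_i$. The lattice $\mathcal L$ contains $M\Z^n$ with index at most $\prod_ie_i$, and $\mathcal C$ is convex and symmetric. Let $\mathcal V$ be the span of $\mathcal Y$ and $k=\dim\mathcal V$. The case $k=0$ is trivial. Otherwise, some $k$ standard coordinates determine a vector of $\mathcal V$, so
\begin{equation}
|\mathcal Y|\le(3P)^k. \label{eq:c1}
\end{equation}

For a second bound, let $\nu=\mathrm{vol}_k(\mathcal C\cap\mathcal V)/\det(\mathcal L\cap\mathcal V)$. The centered parallelepiped spanned by $k$ independent vectors of $\mathcal Y$ lies in $(k/2)\mathcal C$ and contains a fundamental domain of $\mathcal L\cap\mathcal V$. The translates of this domain by $\mathcal Y$ are disjoint, so $|\mathcal Y|\le(1+k/2)^k\nu$. By averaging over translations within $\mathcal V$, some translate of $(1+k/2)R\,\mathcal C$ contains at least $(1+k/2)^kR^k\nu\ge R^k|\mathcal Y|$ points of $\mathcal L$.

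The map $M^{-1}$ sends this translate into a rectangular box with side lengths $(n+2)w_i$. By packing unit cubes, such a box contains at most $\prod_i((n+2)w_i+\sqrt n)\le(3n)^n\prod_iw_i$ points of any coset of $\Z^n$. Since $M^{-1}\mathcal L$ consists of at most $\prod_ie_i$ cosets,
\begin{equation}
|\mathcal Y|\le R^{-k}(3n)^n\prod_ie_iw_i. \label{eq:c2}
\end{equation}
Multiply the $(1-\theta)$-th power of \eqref{eq:c1} by the $\theta$-th power of \eqref{eq:c2}. The factors $P^{k(1-\theta)}$ and $R^{-k\theta}$ cancel, which proves the claim.
\end{IEEEproof}

\subsection{Construction of a Balanced Lattice}
We say that a Euclidean lattice $\Lambda$ \emph{carries} $M$ with norms $(P,R')$ if there are homomorphisms $\iota:\Z^n\to\Lambda$ and $\pi:\Lambda\to\Z^n$ such that
\begin{equation*}
\pi\iota=M,\quad\norm{\pi v}\le P\norm v,\quad\norm{\iota x}\le R'\norm x .
\end{equation*}
Its successive minima are denoted by $\lambda_1\le\lambda_2\le\cdots$.

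Fix $s\ge1$ and put $\eta=(s-1)/2$. A \emph{profile} is a pair $(f,m)$ of integer sequences with $f_i\ge1$, $f_n\mid\dots\mid f_1\mid d_1$, and $0\le m_n\le\dots\le m_1\le\log a_1$. Define
\begin{equation*}
Z_s=\sum_{\text{profiles}}(f_12^{m_1})^{-\eta}\ge1,\qquad N_s=2\cdot5^s(6n)^nZ_s .
\end{equation*}

\begin{lemma}\label{lem:lattice}
Some lattice of rank $r=n+s$ carries $M$ with norms $(P,rR)$ and satisfies
\begin{equation}
\sum_{i=1}^r|\log\lambda_i|\le3r\log r+2\log N_s. \label{eq:imb}
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Dividing the indices.} Let $j_k=\max(0,\lfloor\theta k-\eta\rfloor)$. This sequence starts at $j_0=0$ and has increments in $\{0,1\}$. Hence there is a set $J\subseteq\{1,\dots,n\}$ with $|J\cap[1,k]|=j_k$ for all $k\le n$. We have
\begin{equation}
j_k+s\ge\theta k+\eta,\qquad j_k\le\theta k-\eta\ \text{ if } j_k\ge1. \label{eq:deal}
\end{equation}
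Define $T>0$ by $T^s\prod_{i\in J}D_i=P^n$.

\emph{Step 2: Random tests.} A \emph{test of level} $i$ is an independent pair $(\chi,\psi)$. Here $\chi$ is a uniformly random character of $G_i$, viewed as a homomorphism $\Z^n\to\R/\Z$, and
\begin{equation*}
\psi(y)=\frac1P\sum_j\xi_j\min(a_i,a_j)\hat y_j,
\end{equation*}
where the $\xi_j$ are independent and uniform on $[-1,1]$. The character vanishes on $M\Z^n$ and takes at most $d_i$ values. Since $a_j\sigma_j=PR$,
\begin{equation}
|\psi(y)|\le\frac{\sqrt n\,a_i}{P}\norm y,\qquad|\psi(Mx)|\le\sqrt n\,R\norm x. \label{eq:psi}
\end{equation}

Fix $y\in\mathcal B$. Then $\chi(y)$ is uniform on $(o_i^{-1}\Z)/\Z$. Condition on all $\xi_j$ except one whose coefficient is largest in magnitude. The value $\psi(y)$ is then confined to an interval of length $2\omega_i$, and it falls in any given interval of length $2$ with probability at most $1/\omega_i$. Therefore
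\begin{gather}
\mathbb P\big(\chi(y)=0,\ |\psi(y)|\le1\big)\le\Omega_i^{-1}, \label{eq:t1}\\
\mathbb E\,\#\{t\in\chi(y)+\Z:|Tt+\psi(y)|\le1\}\le\Omega_i^{-1}+4/T. \label{eq:t2}
\end{gather}
For \eqref{eq:t2}, note that under the conditioning at most $1+4\Omega_i/T$ values $t\in o_i^{-1}\Z$ can be counted, each with probability at most $\Omega_i^{-1}$.

\emph{Step 3: The lattice.} Independently draw a test $(\chi_i,\psi_i)$ of level $i$ for each $i\in J$, and $s$ tests $(\chi'_l,\psi'_l)$ of level $1$. Let $\Lambda$ consist of all $(y,t)\in\Z^n\times\R^s$ such that
\begin{equation*}
\chi_i(y)=0\ \ (i\in J),\qquad t_l\in\chi'_l(y)+\Z\ \ (1\le l\le s).
\end{equation*}
This is a lattice of rank $r$. We give it the Euclidean norm
\begin{equation*}
\norm{(y,t)}^2=\frac{\norm y^2}{P^2}+\sum_{i\in J}\psi_i(y)^2+\sum_{l=1}^s\big(Tt_l+\psi'_l(y)\big)^2 .
\end{equation*}
Put $\pi(y,t)=y$ and $\iota x=(Mx,0)$. By \eqref{eq:psi}, $\norm{\iota x}^2\le(1+nr)R^2\norm x^2\le r^2R^2\norm x^2$. So $\Lambda$ carries $M$ with norms $(P,rR)$.

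The covolume of $\Lambda$ in the standard metric is at most $\prod_{i\in J}d_i$. Let $\Psi$ be the matrix with rows $P\psi_i$, $i\in J$. The Gram determinant of the new norm is $T^{2s}P^{-2n}\det(I+\Psi\Psi^\tp)$. By Hadamard's inequality and \eqref{eq:psi}, the last determinant is at most $\prod_{i\in J}(1+na_i^2)$. Hence, for every outcome,
\begin{equation}
\det\Lambda\le(n+1)^{n/2}\,T^sP^{-n}\prod_{i\in J}D_i\le r^{r/2}. \label{eq:det}
\end{equation}

\emph{Step 4: Points in the unit ball.} A point $(y,t)$ of norm at most $1$ has $y\in\mathcal B$. By \eqref{eq:t1} and \eqref{eq:t2}, the expected number of such points is at most
\begin{equation*}
\sum_{y\in\mathcal B}\big(\Omega_1^{-1}+4/T\big)^s\prod_{i\in J}\Omega_i^{-1}\le5^s(\Sigma_1+\Sigma_2),
\end{equation*}
where, using the definition of $T$,
\begin{equation*}
\Sigma_1=\sum_{y\in\mathcal B}\Omega_1^{-s}\prod_{i\in J}\Omega_i^{-1},\qquad
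\Sigma_2=P^{-n}\sum_{y\in\mathcal B}\prod_{i\in J}\bar\Omega_i .
\end{equation*}
We show that each of these sums is at most $(6n)^nZ_s$.

For $\Sigma_1$, all ratios $\Omega_k/\Omega_{k+1}$ are at least $1$, so \eqref{eq:deal} gives
\begin{equation*}
\Omega_1^s\prod_{i\in J}\Omega_i=\prod_{k=1}^n\Big(\frac{\Omega_k}{\Omega_{k+1}}\Big)^{j_k+s}\ge\Omega_1^\eta\prod_{i=1}^n\Omega_i^\theta .
\end{equation*}
Group the vectors $y$ by the values $f_i=o_i$ and $m_i=\lfloor\log\omega_i\rfloor$, which form a profile by \eqref{eq:mono1} and \eqref{eq:mono2}. Lemma~\ref{lem:count}, with $e_i=f_i$ and $w_i=2^{m_i+1}$, bounds the size of a group by $(6n)^n\prod_i(f_i2^{m_i})^\theta$. Since $\Omega_i\ge f_i2^{m_i}$, the group contributes at most $(6n)^n(f_12^{m_1})^{-\eta}$. Summing over profiles bounds $\Sigma_1$.

If $J$ is empty, then $\Sigma_2=P^{-n}|\mathcal B|\le3^n$. Otherwise, let $i_0=\min J$ and $i^+=\max(i,i_0)$. The second part of \eqref{eq:deal} gives
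\begin{equation*}
\prod_{i\in J}\bar\Omega_i=\prod_{k=i_0}^n\Big(\frac{\bar\Omega_k}{\bar\Omega_{k+1}}\Big)^{j_k}\le\bar\Omega_{i_0}^{-\eta}\prod_{i=1}^n\bar\Omega_{i^+}^\theta .
\end{equation*}
Now group the vectors by $f_i=d_{i^+}/o_{i^+}$ and $m_i=\lfloor\log(a_{i^+}/\omega_{i^+})\rfloor$, which again form a profile. Within a group, the right-hand side is at most
\begin{equation*}
(f_12^{m_1})^{-\eta}\,2^n\prod_i(f_i2^{m_i})^\theta .
\end{equation*}
By \eqref{eq:mono1} and \eqref{eq:mono2}, every member of the group satisfies $o_i\mid d_i/f_i$ and $1\le\omega_i\le a_i2^{-m_i}$ for all $i$. Lemma~\ref{lem:count} and \eqref{eq:prod} then bound the size of the group by $(3n)^nP^n\prod_i(f_i2^{m_i})^{-\theta}$. Its contribution to $\Sigma_2$ is at most $(6n)^n(f_12^{m_1})^{-\eta}$, as required.

\emph{Step 5: Successive minima.} By Step 4, some outcome has at most $N_s$ lattice points in the unit ball. For this outcome, take independent lattice vectors $v_i$ of lengths $\lambda_i$ for the indices with $\lambda_i<1$. The points $\sum_ic_iv_i$ with integers $0\le c_i\le1/(r\lambda_i)$ are distinct and lie in the unit ball. Thus $\prod_{\lambda_i<1}\lambda_i^{-1}\le r^rN_s$. Minkowski's second theorem \cite{cassels} gives $\prod_i\lambda_i\le r^{r/2}\det\Lambda$, which is at most $r^r$ by \eqref{eq:det}. Substituting both bounds into
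\begin{equation*}
\sum_i|\log\lambda_i|=\sum_i\log\lambda_i+2\sum_{\lambda_i<1}\log\lambda_i^{-1}
\end{equation*}
proves \eqref{eq:imb}.
\end{IEEEproof}

\subsection{From the Lattice to the Factors}
We use Seysen's theorem \cite{seysen}: there is an absolute constant $c>0$ such that every Euclidean lattice of rank $r$ has a basis $v_1,\dots,v_r$ whose dual basis satisfies
\begin{equation}
\norm{v_i}\,\norm{v_i^*}\le S_r:=2^{c\log^2r},\qquad i=1,\dots,r. \label{eq:seysen}
\end{equation}

\begin{lemma}\label{lem:factor}
Suppose that a lattice of rank $r$ carries $M$ with norms $(P,R')$, where $P,R'\ge1$. For every integer $\Delta\ge1$, we have $M=AB$ for integer matrices whose entries are bounded in magnitude by $2^\Delta S_rP$ and $2^\Delta S_rR'$, respectively, and whose inner dimension is at most
\begin{equation*}
r+\frac2\Delta\sum_{i:\,|\log\lambda_i|>\Delta}|\log\lambda_i| .
\end{equation*}
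\end{lemma}
\begin{IEEEproof}
Order a basis satisfying \eqref{eq:seysen} by increasing length. Then $\norm{v_i}\ge\lambda_i$, so $\norm{v_i^*}\le S_r/\lambda_i$. Among any $i$ independent lattice vectors, one has a nonzero integer inner product with some $v_j^*$, $j\ge i$. Hence $\lambda_i\ge1/\norm{v_j^*}\ge\norm{v_i}/S_r$.

Let $\alpha_i=\pi v_i$, and define $\beta_i$ by $\beta_i^\tp x=\langle v_i^*,\iota x\rangle$. These are integer vectors with $M=\sum_i\alpha_i\beta_i^\tp$ and
\begin{equation*}
\norm{\alpha_i}_\infty\le S_rP\lambda_i,\qquad\norm{\beta_i}_\infty\le S_rR'/\lambda_i .
\end{equation*}
The terms with $|\log\lambda_i|\le\Delta$ already obey the claimed bounds. If $\log\lambda_i>\Delta$, let $h=\lceil\log\lambda_i\rceil$ and split the magnitudes of the entries into digits:
\begin{equation*}
\alpha_i=2^h\alpha'+\sum_{0\le j<h/\Delta}2^{j\Delta}\alpha^{(j)},
\end{equation*}
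with integer vectors satisfying $\norm{\alpha'}_\infty\le S_rP$ and $\norm{\alpha^{(j)}}_\infty<2^\Delta$. Move each power of two, which is at most $2\lambda_i$, onto $\beta_i$. The resulting terms obey the bounds, and the number of terms grows by $\lceil h/\Delta\rceil=\lceil(\log\lambda_i)/\Delta\rceil\le2(\log\lambda_i)/\Delta$. If $\log\lambda_i<-\Delta$, do the same with the roles of $\alpha_i$ and $\beta_i$ exchanged.
\end{IEEEproof}

\subsection{Proof Completion}\label{app:done}
We apply Lemma~\ref{lem:lattice} with $s_0\in\{1,4\}$ spare coordinates and $r=n+s_0$. First we bound the right-hand side of \eqref{eq:imb} by a number $\mathcal E$, uniformly over all $M$, $P$, $R$ with $PR\le2^q$.

For $s_0=4$ we have $\eta=3/2$. Summing freely over the ratios $f_i/f_{i+1}$ and the differences $m_i-m_{i+1}$, with $f_{n+1}=1$ and $m_{n+1}=0$, gives
\begin{equation*}
Z_4\le\Big(\frac{\zeta(3/2)}{1-2^{-3/2}}\Big)^n\le5^n .
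\end{equation*}
So we may take $\mathcal E=O(n\log n)$.

For $s_0=1$ we have $Z_1\le(\tau(d_1)(1+\log a_1))^n$, where $\tau$ counts divisors. By \eqref{eq:prod}, $d_1,a_1\le2^{nq}$. The divisor bound \cite[Thm.~317]{hw} states that $\log\tau(d)=O(\log X/\log\log X)$ for $d\le X$. So we may take $\mathcal E=O(n^2q/\log q)$.

Given $s\ge s_0$ spare neurons, let $\Delta=\lfloor2\mathcal E/(s-s_0+1)\rfloor+1$ and set
\begin{equation}
\begin{gathered}
g=\Delta+\lceil\log(rS_r)\rceil+2,\qquad b=q-2g-\lceil\log n\rceil,\\
P=2^{\qs-g},\qquad R=2^{\qc-g}.
\end{gathered}\label{eq:par}
\end{equation}
We claim that $b^*(n+s)\ge b$. If $b\le\max(\qc,\qs)$, this follows from Lemma~\ref{lem:basic}. Otherwise $P,R\ge2$, and every $M\in\cZ_b^{n\times n}$ satisfies $\norm M\le n2^{b-1}\le PR$. For nonsingular $M$, Lemmas~\ref{lem:lattice} and~\ref{lem:factor} give $M=AB$ with entries bounded by $2^{\qs-2}$ and $2^{\qc-2}$. The inner dimension is an integer that is at most $r+2\mathcal E/\Delta<n+s+1$. This proves the claim.

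Finally, $q-b=O(\Delta+\log^2n)$. Taking $s=s_0=1$ gives \eqref{eq:one}. Taking $s_0=4$ and using $s-3\ge s/4$ gives \eqref{eq:four}.

\section{Proof of Theorem~\ref{thm:typ}}\label{app:typ}
By transposition we may assume that $\qs\le\qc$. Let $\varphi$ be Euler's function and $F=\max_{e\le2^{nq}}e/\varphi(e)$. Then $F=O(\log(nq))$ by \cite[Thm.~328]{hw}. Put $r=n+1$, $\varepsilon=1/(5F)$ and $\Delta=\lceil\log(S_r/\varepsilon)\rceil$. It suffices to treat the value of $b$ in \eqref{eq:par}, for which $q-b=O(\log^2n+\log\log q)$. As in Appendix~\ref{app:done}, we may assume $P,R\ge2$, and $\norm M\le PR$. Also $\sigma_{\min}(M)\ge2^gP\ge2\sqrt n\,P$.

The group $M^{-\tp}\Z^n/\Z^n$ is dual to $\Z^n/M\Z^n$, so it is cyclic of order $D=|\det M|\le2^{nq}$. Let $u$ represent a uniformly random generator. Consider the lattice
\begin{equation*}
\Lambda=\{(y/P,\,P^nt):y\in\Z^n,\ t\in u^\tp y+\Z\}\subset\R^{n+1}.
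\end{equation*}
It carries $M$ with norms $(P,R)$, where $\iota x=(Mx/P,0)$ and $\pi$ returns $y$. Its dual is
\begin{equation*}
\Lambda^*=\{(Pz,\,k/P^n):k\in\Z,\ z\in-ku+\Z^n\}.
\end{equation*}
Call a vector \emph{short} if it is nonzero and has norm at most $\varepsilon$.

A short vector of $\Lambda$ has $0<\norm y\le\varepsilon P$. There are at most $(2\varepsilon P+1)^n\le P^n$ such $y$. Each has some order $e>1$ modulo $M\Z^n$, because $\norm y<\sigma_{\min}(M)$. Then $u^\tp y$ is uniform, modulo $1$, on the $\varphi(e)$ reduced fractions with denominator $e$. These are nonzero, so the expected number of admissible $t$ with $|t|\le\varepsilon P^{-n}$ is at most $2\varepsilon P^{-n}e/\varphi(e)$. Hence $\Lambda$ has at most $2\varepsilon F$ short vectors in expectation.

A short vector of $\Lambda^*$ has $0<|k|\le\varepsilon P^n$ and $z\in M^{-\tp}\Z^n$ with $\norm z\le\varepsilon/P$. The cell $M^{-\tp}[-\frac12,\frac12)^n$ has volume $1/D$ and radius at most $1/(4P)$. The cells around these $z$ thus lie in a ball of radius $1/(2P)$, so there are at most $D/P^n$ such $z$. If $z$ has order $e$ modulo $\Z^n$, then $k$ must be a nonzero multiple of $D/e$. There are at most $2\varepsilon P^ne/D$ such $k$, and each satisfies $z+ku\in\Z^n$ with probability at most $1/\varphi(e)$. Hence $\Lambda^*$ also has at most $2\varepsilon F$ short vectors in expectation.

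Since $4\varepsilon F<1$, there is a generator for which neither lattice has a short vector. A basis satisfying \eqref{eq:seysen} then has $\norm{v_i}\le S_r/\varepsilon$, so $\varepsilon\le\lambda_i\le S_r/\varepsilon$ for all $i$. Thus $|\log\lambda_i|\le\Delta$, and Lemma~\ref{lem:factor} splits $M$ at width $n+1$.

\section{Proof of Corollary~\ref{cor:real}}\label{app:real}
Let $b=b^*(r)$ and $W\in[-1,1]^{n\times n}$. Each entry of $2^{b-1}W$ is within distance $2$ of two distinct elements of $\cZ_b$. The determinant is a nonzero polynomial of degree one in each entry, so some choice among these elements gives a nonsingular $M$. Splitting $M$ and taking $\rho=2^{1-b}$ proves the upper bound in \eqref{eq:dist}.

Let $\Pi_r$ be the number of distinct products $AB$ at width $r$. Comparing volumes gives $\Pi_r\,\delta(r)^{n^2}\ge1$. The entries of $AB$ are integers of magnitude at most $r2^{q-2}$, so $\Pi_r\le(r2^q)^{n^2}$. This proves the lower bound. The claims for widths $n+1$ and $n+4$ now follow from Theorem~\ref{thm:sum}.

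It remains to show that $\Pi_n=o(2^{n^2q})$, for which we adapt the argument of \cite{erdos}. Fix $z$ and let $\mu=\sum_{p\le z}1/p$, where $p$ runs over primes. With $v_p$ the $p$-adic valuation, define
\begin{equation*}
h_j(X)=\sum_{p\le z}\min\{j,v_p(\det X)\},\qquad j=1,2 .
\end{equation*}
These functions depend only on $X$ modulo $\prod_{p\le z}p^2$. For a uniform residue $X$, their summands are independent, and
\begin{equation*}
\mathbb P(p\mid\det X)=1-\prod_{i=1}^n(1-p^{-i})=\frac1p+O(p^{-2}).
\end{equation*}
Also $\mathbb P(p^2\mid\det X)=O_n(p^{-2})$. Indeed, corank at least two modulo $p$ has probability $O_n(p^{-4})$. Given corank one, some cofactor is a unit modulo $p$, so the conditional probability of $p^2\mid\det X$ is $1/p$.

Both $h_1$ and $h_2$ therefore have mean $\mu+O_n(1)$ and variance $O_n(\mu)$. By Chebyshev's inequality, the events $h_1<3\mu/4$ and $h_2\ge3\mu/2$ have probability $O_n(1/\mu)$. The same holds in the limit for uniform integer matrices in growing cubes.

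Now $h_2(AB)\ge h_1(A)+h_1(B)$. So each product either has a factor with $h_1<3\mu/4$, or itself satisfies $h_2\ge3\mu/2$. In the limit, the first case covers a fraction $O_n(1/\mu)$ of the $2^{n^2q}$ pairs. The second covers a fraction $O_n(1/\mu)$ of a cube containing at most $(n2^q)^{n^2}$ matrices. Thus $\limsup\Pi_n2^{-n^2q}=O_n(1/\mu)$ as $\min(\qc,\qs)\to\infty$. Letting $z\to\infty$ completes the proof.

\end{document}
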